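# Posterior consistency under logistic subordinator priors: a short proof for bounded monotone densities with compact support

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper is motivated by the work of Gasbarra, Arjas, Vehtari, Slama and Keiding (2015) on Bayesian estimation from current duration data. Their prior on non-increasing densities is obtained by normalizing $e^{-Z}$, where $Z$ is a driftless subordinator whose Lévy measure charges every interval $(0,\varepsilon)$. Their main theorem places every bounded non-increasing density with compact support in the Kullback-Leibler support of this prior. We give a short proof which constrains $Z$ at finitely many times and yields a stronger, pointwise inequality. Strong posterior consistency for the density follows. Under the same assumptions we prove consistency for the waiting time distribution. This is a corollary in their paper, but its proof there has a gap at the origin, which we close by comparing the likelihoods of a path with and without one of its jumps.

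## 1 Introduction

In the current duration design, couples who are trying to conceive are asked how long they have been trying (Keiding et al., 2002, 2012). If completed attempts have distribution function $H$, the answers have a non-increasing density $f$ proportional to $1-H$, so that $H=1-f/f(0)$. Gasbarra et al. (2015) modelled $1-H$ as $e^{-Z}$, with $Z$ a subordinator. Their main theorem (their Proposition 1) gives the Kullback-Leibler support property at every bounded non-increasing density with compact support. From it they deduce strong consistency for $f$ and weak consistency for $H$ (their Corollary 1).

Their proof, the only one we know of, goes through a support theorem in the supremum norm. It constructs a Markov jump process tracking a given curve, computes its Radon-Nikodym derivative with respect to the prior, and combines this with smoothing, truncation and entropy inequalities. The purpose of the present paper is to show that these steps can all be dropped. A monotone path is controlled by its values on a grid, and finitely many independent increments can be steered one at a time. The complete proof of the theorem is Section 4.1. One-sided approximation by subordinator paths was also used by Reiß and Schmidt-Hieber (2020), who obtained contraction rates in a boundary estimation problem under further conditions on the Lévy measure.

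Passing from $f$ to $H$ requires control of $f(0)$, where the maximum likelihood estimator is inconsistent (Woodroofe and Sun, 1993). For Dirichlet mixture priors this question was studied by Salomond (2014). Jongbloed et al. (2018) pointed out a difficulty in his argument, and obtained a rate at zero under a Lipschitz-type restriction near the origin. For the subordinator prior, Section 3 explains why an additional argument is needed, and Section 5 supplies it. No result of Gasbarra et al. (2015) is used in the proofs.

## 2 The logistic subordinator prior: the main concepts

We make the same two assumptions as Gasbarra et al. (2015), and keep them throughout.

**(A)** Under the prior $\Pi$, $Z$ is a purely discontinuous subordinator with $Z_0=0$, whose Lévy measure satisfies $\nu((0,\varepsilon))>0$ for all $\varepsilon>0$.

Thus $Z_t=\sum_{s\le t}\Delta Z_s$, the jumps $(s,\Delta Z_s)$ form a Poisson process with intensity $ds\,\nu(dx)$, and $c_\nu:=\int(x\wedge1)\,\nu(dx)<\infty$.

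**(B)** The observations $Y_1,Y_2,\dots$ are i.i.d. with a bounded non-increasing density $f^0$ on $[0,\infty)$, which vanishes on $[T,\infty)$ for some $T<\infty$.

We take $f^0$ right-continuous and write $m=f^0(0)$ and $H^0=1-f^0/m$. Put

$$I=\int_0^\infty e^{-Z_t}dt,\qquad f(t)=\frac{e^{-Z_t}}{I},\qquad H(t)=1-e^{-Z_t}.$$

Since $E_\Pi e^{-Z_t}=\exp\big(-t\int(1-e^{-x})\nu(dx)\big)$, the integral $I$ has finite prior mean. The law of $f$ is the *logistic subordinator prior*. The posterior is

$$\Pi_n(dZ)=\frac{L_n(Z)\,\Pi(dZ)}{\int L_n\,d\Pi},\qquad L_n(Z)=\prod_{i=1}^nf(Y_i),$$

which is well defined because $0<f(y)\le1/y$. We write $F(J)=\int_Jf$ and $F^0(J)=\int_Jf^0$. In statements about $\Pi_n$, "almost surely" refers to the law of the observations.

**Definition 1** The density $f^0$ is in the *KL-support* of the prior if $\Pi\big(KL(f^0,f)<\varepsilon\big)>0$ for all $\varepsilon>0$, where $KL(f^0,f)=\int f^0\log(f^0/f)$.

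Section 4.1 needs no outside result beyond the above description of $Z$. For the consequences we use three standard facts.

- *Hoeffding's (1963) inequality.* If $B$ is binomial$(n,p)$ and $u>0$, then $P(B/n\ge p+u)\le e^{-2nu^2}$.
- *Doob's maximal inequality.* A non-negative supermartingale or reverse martingale $(X_n)$ with $EX_n\le c$ for all $n$ satisfies $P(\sup_nX_n>u)\le c/u$.
- *Mecke's formula* (Last and Penrose, 2017, Chapter 4). Let $Z^{(t)}=Z-\Delta Z_t\mathbf 1_{[t,\infty)}$ be the path with its jump at $t$ deleted. For measurable $g\ge0$,

$$E_\Pi\sum_{t:\,\Delta Z_t>0}g\big(t,\Delta Z_t,Z^{(t)}\big)=\int_0^\infty\!\!\int_0^\infty E_\Pi\, g(t,x,Z)\,\nu(dx)\,dt.\tag{1}$$

## 3 Identifiability near the origin

Consistency for $f$ does not by itself give consistency for $H$. Consider the mixtures $H_k=\frac12(H^0+\mathbf 1_{[1/k,\infty)})$, which are of the type discussed in Section 3 of Gasbarra et al. (2015). Their current duration densities are

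$$f_k=\frac{f^0+m\mathbf 1_{[0,1/k)}}{1+m/k}.$$

These converge to $f^0$ in $L^1$, and the length-biased versions of $H_k$ converge to that of $H^0$. However, $f_k(0)\to2m$, and the weak limit of $H_k$ has an atom of size $1/2$ at zero.

The proof of Corollary 1 in that paper rests on the claim that weak convergence of the length-biased distributions implies weak convergence of $H_k$, which this example contradicts. The slip is that $1-H$ is treated there as a probability density, without dividing by the mean of $H$. The corollary is nevertheless true. To prove it, one must show that the posterior avoids narrow spikes such as those of $f_k$.

## 4 Posterior consistency for the density

### 4.1 Kullback-Leibler support

The first lemma is classical (Tucker, 1975; Sato, 1999, Section 24). We include its proof.

**Lemma 1** *Under* (A), $\Pi(a<Z_h<b)>0$ *whenever $h>0$ and $0\le a<b$.*

**Proof** Take a point $x$ in the support of $\nu$ with $0<x<b-a$. Then $a<kx<b$ for some integer $k\ge1$. Choose $\eta\in(0,x/2)$ with $a<k(x-\eta)$ and $k(x+\eta)+\eta<b$, and then $r\in(0,x/2)$ with $h\int_{(0,r]}y\,\nu(dy)<\eta$.

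By Markov's inequality, the jumps of size at most $r$ in $(0,h]$ add up to less than $\eta$ with positive probability. The larger jumps form an independent Poisson process with finite intensity. With positive probability there are exactly $k$ of them, all with sizes in $(x-\eta,x+\eta)$. When both events occur, $a<Z_h<b$. $\square$

We can now prove the main theorem.

**Proposition 1** *Under* (A) *and* (B), *for every $\varepsilon>0$,*

$$\Pi\big(f^0(t)\le e^{\varepsilon}f(t)\ \text{ for all }t\ge0\big)>0.\tag{2}$$

*On this event $KL(f^0,f)\le\varepsilon$. In particular, $f^0$ is in the KL-support of the prior.*

**Proof** Fix $C$ with $\Pi(I\le C)>0$. Let $h>0$ and $\eta\in(0,1)$, and take $k$ with $(k-1)h\ge T$. Put $s_j=f^0((j-1)h)/m$, so that $1=s_1\ge\dots\ge s_k=0$. Consider the event

$$A=\big\{(1-\eta)s_j<e^{-Z_{jh}}<(1-\eta)s_j+\eta,\ \ j=1,\dots,k\big\}\cap\Big\{\int_0^\infty e^{-(Z_{kh+t}-Z_{kh})}dt\le C\Big\}.$$

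The numbers $u_j=(1-\eta)s_j+\eta/(j+1)$ lie in the prescribed open intervals, and $u_0:=1>u_1>\dots>u_k>0$. By Lemma 1, the independent increments $Z_{jh}-Z_{(j-1)h}$ are, with positive probability, all as close as we wish to $\log(u_{j-1}/u_j)$. The last integral is an independent copy of $I$. Hence $\Pi(A)>0$.

On $A$, for $(j-1)h\le t<jh$ and $j\le k$, monotonicity gives

$$e^{-Z_t}\ge e^{-Z_{jh}}\ge(1-\eta)s_j\ge(1-\eta)f^0(t)/m,$$

while $f^0(t)=0$ for $t\ge kh$. Also, since $h\sum_js_j\le h+1/m$ and $e^{-Z_{kh}}<\eta$,

$$I\le h+h\sum_{j=1}^{k-1}(s_j+\eta)+\eta C\le\frac1m+2h+\eta(kh+C).$$

Dividing, we obtain on $A$

$$f(t)\ge\frac{1-\eta}{1+2mh+m\eta(kh+C)}\,f^0(t),\qquad t\ge0.$$

The fraction exceeds $e^{-\varepsilon}$ if we choose first $h$ and then $\eta$ small enough. $\square$

### 4.2 Strong consistency

The next proof is the testing argument of Schwartz (1965), shortened by (2). That weak and strong consistency coincide for non-increasing densities was observed by Walker et al. (2005).

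**Corollary 1** *Under* (A) *and* (B), *almost surely,* $\Pi_n(\|f-f^0\|_1>\varepsilon)\to0$ *for all $\varepsilon>0$.*

**Proof** Fix an interval $J$ and $\eta>0$, and let $B=\{F(J)<F^0(J)-\eta\}$. Let $E_n$ be the event that at least a proportion $F^0(J)-\eta/2$ of $Y_1,\dots,Y_n$ falls in $J$. Almost surely, $E_n$ occurs for all large $n$. With $R_n=\prod_{i\le n}f(Y_i)/f^0(Y_i)$, Hoeffding's inequality gives

$$E_{f^0}\Big(\mathbf 1_{E_n}\int_BR_n\,d\Pi\Big)\le\int_BP_f(E_n)\,d\Pi\le e^{-n\eta^2/2}.$$

By Markov's inequality and the Borel-Cantelli lemma, almost surely $\int_BR_n\,d\Pi\le e^{-n\eta^2/4}$ for large $n$. By (2), $\int R_n\,d\Pi\ge ce^{-n\eta^2/8}$ for some $c>0$. Hence $\Pi_n(B)\to0$ almost surely.

Apply this with $\eta=h^2$ to the intervals $J_j=[jh,(j+1)h)$, only finitely many of which have positive $F^0$-mass. With posterior probability tending to one, $F(J_j)\ge F^0(J_j)-h^2$ for all $j\ge1$. In that case, for $(j-1)h\le t<jh$,

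$$f(t)\ge F(J_j)/h\ge f^0(t+2h)-h,$$

and therefore

$$\|f-f^0\|_1=2\int_0^T(f^0-f)^+\le2\int_0^T\big(f^0(t)-f^0(t+2h)+h\big)dt\le(4m+2T)h.$$

Let $h\downarrow0$ along a sequence. $\square$

## 5 Posterior consistency for the waiting time distribution

A spike of $f$ at the origin is made of early jumps of $Z$. We show that deleting such a jump cannot reduce the likelihood by much. Formula (1) then turns the prior rarity of early jumps into posterior rarity. For the use of such Palm formulae in computing posterior distributions, see James (2005).

Let $N_n(t)=\#\{i\le n:Y_i<t\}$, and write $\ell=\log(1/t)$. We need a crude bound on these counts, of a familiar kind (compare Wellner, 1978).

**Lemma 2** *Assume* (B) *and let $\lambda>m$. Almost surely there is $\delta_1>0$ such that, for all $0<t\le\delta_1$ and $n\ge1$,*

$$N_n(t)\le\lambda nt+\sqrt\ell\qquad\text{and}\qquad N_n(t)\le\ell^3nt.$$

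**Proof** Choose $\gamma>0$ and $r\in(0,1)$ with $m(e^\gamma-1)\le\gamma\lambda r$. Since $P(Y_1<r^j)\le mr^j$,

$$E\exp\big(\gamma\mathbf 1(Y_1<r^j)\big)\le\exp\big(mr^j(e^\gamma-1)\big)\le\exp(\gamma\lambda r^{j+1}).$$

Thus, for fixed $j$, the sequence $\exp\big(\gamma(N_n(r^j)-\lambda nr^{j+1})\big)$ is a supermartingale in $n$ with mean at most $1$. The sample means $N_n(r^j)/(nr^{j+1})$ form a reverse martingale with mean at most $m/r$.

By the maximal inequality, the probability that either sequence ever exceeds $j^2$ is at most $(1+m/r)j^{-2}$. By the Borel-Cantelli lemma, almost surely neither does so when $j$ is large. For such $j$, for $r^{j+1}<t\le r^j$, and for all $n$,

$$N_n(t)\le\lambda nt+(2/\gamma)\log j\qquad\text{and}\qquad N_n(t)\le j^2nt.$$

It remains to note that $j\le\ell/\log(1/r)$. $\square$

Fix $M>m>\beta>0$ with $\lambda:=\sqrt{M\beta}>m$. Call a jump of $Z$ at time $t$ *high* if $f(t-)\ge M$ and $f(t)\ge\beta$.

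**Lemma 3** *Assume* (B). *Almost surely there is $\delta_0\in(0,1)$ such that*

$$L_n(Z)\le t^{-1/2}L_n(Z^{(t)})$$

*for all $n\ge1$, all paths $Z$ with $I<\infty$, and all high jump times $t\le\delta_0$ of $Z$.*

**Proof** Put $a=f(t-)$, $b=f(t)$, $x=\Delta Z_t=\log(a/b)$ and $N=N_n(t)$. The density determined by $Z^{(t)}$ is obtained by multiplying $f$ by $e^{-x}$ on $[0,t)$ and renormalizing. Using $F([0,t))\ge ta$ and $a-b=2\sqrt{ab}\sinh(x/2)\ge x\sqrt{ab}$, we get

$$\frac{L_n(Z)}{L_n(Z^{(t)})}=e^{xN}\Big(1-(1-e^{-x})F([0,t))\Big)^n\le e^{xN-nt(a-b)}\le e^{x(N-nt\sqrt{ab})}.$$

If $N\le nt\sqrt{ab}$, this is at most $1$. Otherwise, for $t\le\delta_1$, Lemma 2 and $\sqrt{ab}\ge\lambda$ give

$$N-nt\sqrt{ab}\le\sqrt\ell\qquad\text{and}\qquad\beta e^{x/2}\le\sqrt{ab}<\frac N{nt}\le\ell^3.$$

The exponent is then at most $2\sqrt\ell\,\log(\ell^3/\beta)$. This is below $\ell/2$ for all sufficiently small $t$. $\square$

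**Proposition 2** *Under* (A) *and* (B), *almost surely,* $\Pi_n(|f(0)-m|>\varepsilon)\to0$ *for all $\varepsilon>0$.*

**Proof** Fix $M,\beta$ as above, $\eta\in(0,1)$, and a data sequence for which the conclusions of Corollary 1 and Lemma 3 hold. Take $\delta\le\delta_0$ so small that $f^0(2\delta)>\beta$. Let $W$ be the sum of $\Delta Z_t\wedge1$ over the high jumps in $(0,\delta]$. By Lemma 3 and (1),

$$E_\Pi(WL_n)\le E_\Pi\sum_{0<t\le\delta}(\Delta Z_t\wedge1)\,t^{-1/2}L_n(Z^{(t)})=2c_\nu\sqrt\delta\;E_\Pi L_n.$$

Hence

$$\int W\,d\Pi_n\le2c_\nu\sqrt\delta\qquad\text{for all }n.\tag{3}$$

If $f(\delta)\ge M$, then $\|f-f^0\|_1\ge\delta(M-m)$. If $f(\delta)<\beta$, then $\|f-f^0\|_1\ge\delta(f^0(2\delta)-\beta)$. By Corollary 1, the event $D=\{\beta\le f(\delta)<M\}$ therefore has posterior probability tending to one. On $D$ we have $f(0)\ge\beta$.

Suppose that $D$ occurs and $f(0)>Me^\eta$. Let $\sigma=\inf\{t:f(t)<M\}\le\delta$. Every jump in $(0,\sigma]$ is high. Since $f(\sigma)\le M$ by right-continuity, these jumps add up to $Z_\sigma=\log(f(0)/f(\sigma))>\eta$. Thus $W\ge\eta$, and (3) yields

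$$\limsup_{n}\ \Pi_n\big(f(0)\notin[\beta,Me^\eta]\big)\le2c_\nu\sqrt\delta/\eta.$$

The left side does not depend on $\delta$, so it is zero. Finally let $M\downarrow m$ and $\eta\downarrow0$ along a sequence, with $\beta\in(m^2/M,m)$. $\square$

The second assertion below is Corollary 1 of Gasbarra et al. (2015).

**Corollary 2** *Under* (A) *and* (B), *almost surely,* $\Pi_n(\|H-H^0\|_1>\varepsilon)\to0$ *for all $\varepsilon>0$. Consequently, for every bounded continuous $\psi$ and every $\varepsilon>0$,*

$$\Pi_n\Big(\Big|\int\psi\,dH-\int\psi\,dH^0\Big|>\varepsilon\Big)\to0.$$

**Proof** We have

$$\|H-H^0\|_1=\Big\|\frac f{f(0)}-\frac{f^0}m\Big\|_1\le\Big|\frac1{f(0)}-\frac1m\Big|+\frac{\|f-f^0\|_1}m,$$

so the first assertion follows from Corollary 1 and Proposition 2. By monotonicity, distribution functions that converge to $H^0$ in $L^1$ also converge at its continuity points, and hence weakly. Every weak neighbourhood of $H^0$ thus contains an $L^1$-ball around $H^0$. $\square$

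**Remark** Following Lenk (1988), one may replace $\Pi$ by the prior proportional to $I^\rho\,d\Pi$, provided that $E_\Pi I^\rho<\infty$. The two priors have the same null sets, so Proposition 1 and Corollary 1 remain true. For $\rho\ge0$ so do Proposition 2 and Corollary 2: deleting a jump increases $I$, and Lemma 3 therefore holds with $I^\rho L_n$ in place of $L_n$.

## 6 Discussion

The support theorem needs only the monotonicity of the paths and the full support of their independent increments. Since $f$ has only to dominate a multiple of $f^0$, the jumps of $f^0$ and the divergence of $\log f^0$ at the end of its support need no separate treatment.

At the origin, the argument reflects a difference between maximizing and integrating the likelihood. A few unusually small observations can make a spike at time $t$ attractive, which is why maximum likelihood fails there. By Lemma 3, however, the gain from each high jump is at most $t^{-1/2}$, whatever the sample size, and this is integrable against the prior intensity of jump times.

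As in the original consistency results, the Lévy measure is fixed and the prior is placed on $H$. We have not treated hyperpriors on $\nu$, priors placed on the length-biased distribution, or rates of convergence.
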